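# A SHORT PROOF OF CONVERGENCE FOR THE ALGORITHM OF SUCCESSIVE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

Abstract — *The exchange algorithm of Laurent and Carasso for convex programs with bounded data and finite value is shown to stop after finitely many iterations, from any starting string. The proof rests on one elementary lemma about convex hulls. It treats the problem and its sub-problems together and needs no Slater condition. One exceptional stopping rule of the published algorithm can return a point that is not an ε-solution. If the computation is continued in that case, the output is always an ε-solution.*

In 1978, Laurent and Carasso [4] extended the algorithm of Cheney and Goldstein [3] to convex programs given by arbitrary bounded families of affine functions, with no Haar condition. Their method combines a block form of Stiefel's exchange [5] with Töpfer's idea of nested sub-problems [6]. Their main theorem [4, § 7.2] says that it reaches an ε-solution in finitely many iterations. (For a later multiple exchange algorithm, *see* [1].)

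The difficulty is that the weight of a newly introduced point may tend to zero, so that no single iteration guarantees a fixed gain. The proof in [4] uses a lemma from [2] to split the weights into vanishing and non-vanishing ones along a special subsequence. It then bounds the weight of the objective from below by a Slater condition, and estimates the two groups of terms with a recession condition. The sub-problems require a second convergence theorem, also taken from [2].

Here all of this is replaced by the lemma of § 3. An infinite run would produce polytopes that approach the origin without containing it, and whose new vertices are separated from the retained ones. This is seen to be impossible by approaching the origin with as few vertices as possible.

The algorithm and the linear algebra of §§ 2, 4 and 5 are due to Carasso and Laurent; proofs are included so that no result has to be quoted. Three ideas of the convergence proof also come from [4]: passing to the lowest level that changes infinitely often, averaging residuals with the weights of a support, and returning to the iteration at which a point was introduced. I know of no proof of the theorem other than that of [4]. I have not seen [1] or [2], and describe [2] from the account in [4].

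One correction is unavoidable. The published algorithm has an exceptional exit at which its output can violate the constraints by more than ε. In § 6 this exit is removed. In § 7.2 we give a counterexample and deduce what holds for the algorithm exactly as published, including its finite termination.

## 1. PROBLEM AND ASSUMPTIONS

### 1.1. The problem

Let $E$ be a Euclidean space of dimension $n$. Let $L$, $S$, $U$ be disjoint sets, with $|L|=l<n$, and put $T=S\cup U$. Given bounded mappings $b:L\cup T\to E$ and $c:L\cup T\to\mathbf R$, write

$$e(x,t)=\langle x,b(t)\rangle-c(t),\qquad f(x)=\sup_{t\in S}e(x,t),\qquad g(x)=\sup_{t\in U}e(x,t).$$

The symbols $\mathscr L$ and co stand for linear span and convex hull. The vectors $b(t)$, $t\in L$, are taken linearly independent, and $V=\mathscr L(b(L))$. Thus

$$W=\{x\in E\mid e(x,t)=0,\ t\in L\}$$

is a translate of $V^\perp$. The problem is

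$$\text{(P)}\qquad \alpha=\inf\{f(x)\mid x\in W,\ g(x)\le 0\}.$$

An *ε-solution* is a point $x\in W$ with $g(x)\le\varepsilon$ and $f(x)\le\alpha+\varepsilon$. We put $\delta(t)=0$ on $S$ and $\delta(t)=1$ on $U$.

### 1.2. Assumptions

We assume that $\alpha$ is finite; in particular, (P) has a feasible point. The Slater condition (H1) and the recession condition (H2) of [4] are not used. Omitting (H2) adds no generality, since it holds whenever a starting string exists.

## 2. MINIMAL CONVEX SUPPORTS

Let $\mathscr V$ be a linear subspace of $E$ and $A$ a finite subset of $T$. A *relation of $A$ modulo $\mathscr V$* is a vector $\lambda\in\mathbf R^A$ with $\sum_{t\in A}\lambda(t)b(t)\in\mathscr V$. The set $A$ is a *minimal convex support* (m.c.s.) of $\mathscr V$ if it has a non-zero non-negative relation and no proper subset has one.

LEMMA: *$A$ is a m.c.s. of $\mathscr V$ if and only if its relations form a line spanned by a strictly positive vector.*

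*Proof:* Let $A$ be a m.c.s. and $\rho\ne0$ a non-negative relation. By minimality, $\rho$ is strictly positive. For any relation $\lambda$, the relation $\lambda-(\min_A\lambda/\rho)\rho$ is non-negative and has a zero entry, so it is zero. The converse is immediate. ∎

Hence a m.c.s. has at most $n+1$ points, and exactly one relation $\rho_A$ with sum 1. We call the positive numbers $\rho_A(t)$ its *weights*. Clearly,

$$\sum_{t\in A}\rho_A(t)\,e(y,t)\quad\text{is constant as $y$ runs over a translate of }\mathscr V^\perp.\tag{1}$$

## 3. A LEMMA ON CONVEX HULLS

LEMMA: *Let $X^0,X^1,\dots$ be non-empty sets of at most $N$ points each, whose union $X$ is a bounded subset of a Euclidean space. Let $u^\nu$ be vectors and $\eta^\nu\to0$ real numbers. Suppose that:*

(a) *$0\notin\operatorname{co}X^\nu$ for every $\nu$;*

(b) *$\langle u^\nu,y\rangle\ge-\eta^\nu$ for $y\in X^{\nu+1}$, and $\langle u^\nu,y\rangle\ge1-\eta^\nu$ for $y\in X^{\nu+1}\setminus X^\nu$;*

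(c) *for each $y\in X$, the sequence $\langle u^\nu,y\rangle$ is bounded.*

*Then $\inf_\nu\operatorname{dist}(0,\operatorname{co}X^\nu)>0$.*

*Proof:* Replace $u^\nu$ by its projection on $\mathscr L(X)$. This space has a basis in $X$, so by (c) the sequence $u^\nu$ is now bounded.

If the conclusion fails, there are an integer $q\le N$ and a sequence of convex combinations

$$z_i=w_{i1}y_{i1}+\dots+w_{iq}y_{iq}\longrightarrow0,$$

where for each $i$ the points $y_{i1},\dots,y_{iq}$ lie together in some $X^\nu$. Choose such a sequence with $q$ *as small as possible*. Then

$$\liminf_{i}\ \min_p w_{ip}>0.$$

Otherwise, along a subsequence, we could delete the term of least weight and renormalize. As $X$ is bounded, this would give such a sequence with $q-1$ terms.

Let $\nu_i+1$ be the *first* index for which $X^{\nu_i+1}$ contains all of $y_{i1},\dots,y_{iq}$. By (a), each compact set $\operatorname{co}X^\nu$ contains $z_i$ for only finitely many $i$, so $\nu_i\to\infty$. For large $i$, at least one of the $q$ points therefore lies in $X^{\nu_i+1}\setminus X^{\nu_i}$, and (b) gives

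$$\langle u^{\nu_i},z_i\rangle\ \ge\ \min_p w_{ip}-\eta^{\nu_i}.$$

The left side tends to 0, while the right side has a positive lower limit. This is a contradiction. ∎

## 4. THE EXCHANGE

LEMMA: *Let $A$ be a m.c.s. of $\mathscr V$, and let $A'$, disjoint from $A$, be a m.c.s. of $\mathscr V+\mathscr L(b(A))$. There is a unique non-empty $C\subset A$ such that $\tilde A=(A\setminus C)\cup A'$ is a m.c.s. of $\mathscr V$. Moreover, $C$ is a m.c.s. of $\mathscr V+\mathscr L(b(\tilde A))$.*

*Proof:* Let $R$ be the space of relations of $A\cup A'$ modulo $\mathscr V$, and extend $\rho_A$ by zero on $A'$. By § 2, restriction to $A'$ maps $R$ onto $\mathbf R\rho_{A'}$, with kernel $\mathbf R\rho_A$. So $R$ has a basis $\rho_A,\lambda$ with $\lambda=\rho_{A'}$ on $A'$.

Subtract $(\min_A\lambda/\rho_A)\rho_A$ from $\lambda$. Then $\lambda\ge0$, and its zero set $C$ is a non-empty part of $A$. No other multiple of $\rho_A$ has this effect, which gives uniqueness.

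The relations of $\tilde A$ modulo $\mathscr V$ are the elements of $R$ vanishing on $C$, that is, the multiples of $\lambda$. The relations of $C$ modulo $\mathscr V+\mathscr L(b(\tilde A))$ are the restrictions to $C$ of the elements of $R$, that is, the multiples of $\rho_A|_C$. Both assertions now follow from § 2. ∎

To *exchange* $A$ and $A'$ is to replace the pair $(A,A')$ by $(\tilde A,C)$.

## 5. STRINGS

### 5.1. Admissible strings

Given finite subsets $A_0,\dots,A_m$ of $T$, called *blocks*, put $V_{-1}=V$ and $V_i=V_{i-1}+\mathscr L(b(A_i))$. The blocks form a *string* if each $A_i$ is a m.c.s. of $V_{i-1}$ and $V_m=E$.

Exchanging two consecutive disjoint blocks gives another string, since their union is unchanged. So does deleting a one-point block $A_i$, since then $V_i=V_{i-1}$.

Call a string *admissible* if $A_0$ meets $S$ and $|A_i|\ge2$ for $i\ge1$. The correct and regular strings of [4] are the admissible strings with $|A_0|\ge2$.

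If $|A_i|\ge2$, minimality shows that $b(t)\notin V_{i-1}$ for all $t\in A_i$. Hence an admissible string has disjoint blocks, and $m\le n-l$.

### 5.2. The solution of a string

LEMMA: *For an admissible string there are a unique $x\in W$ and unique numbers $\alpha_0,\dots,\alpha_m$ such that*

$$e(x,t)+\delta(t)\alpha_0=\alpha_i\qquad(t\in A_i,\ 0\le i\le m).\tag{2}$$

*The blocks $A_0,\dots,A_i$ alone determine $\alpha_i$ and the variety $W_i=x+V_i^\perp$. Moreover, $\alpha_0\le\alpha$.*

*Proof:* Start from $W_{-1}=W$ and solve (2) block by block. The mapping $y\mapsto(e(y,t))_{t\in A_i}$ sends $W_{i-1}$ onto an affine subspace of $\mathbf R^{A_i}$ whose normal vectors are the relations of $A_i$ modulo $V_{i-1}$. This is a hyperplane with normal $\rho_{A_i}$. It contains the vector $(\alpha_i-\delta(t)\alpha_0)_{t\in A_i}$ for exactly one value of $\alpha_i$; for $i=0$ this uses $s=\sum_{t\in A_0\cap S}\rho_{A_0}(t)>0$. The preimage of that vector is a translate $W_i$ of $V_i^\perp$, and $W_m$ is a single point $x$.

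For any feasible $y$, (1) and (2) give $s\alpha_0=\sum_{t\in A_0}\rho_{A_0}(t)e(y,t)\le sf(y)$. So $\alpha_0\le\alpha$. ∎

The system (2) is the one by which the successive minima are computed in [4, § 5.3].

## 6. ALGORITHM

Fix tolerances $\varepsilon=\varepsilon_0>\varepsilon_1>\dots>\varepsilon_{n-l+1}>0$, and put $\gamma=\min_i(\varepsilon_i-\varepsilon_{i+1})>0$. The stronger requirement $\varepsilon_{i+1}<\varepsilon_i/2$ of [4] is not needed. As in [4], a starting string is part of the input.

### 6.1. One iteration

Let $(A_0,\dots,A_m)$ be an admissible string.

1° Solve (2) and put $H(t)=e(x,t)+\delta(t)\alpha_0$, so that $\sup_TH=\max(f(x),\,g(x)+\alpha_0)$. Choose $t^*\in T$ with $H(t^*)\ge\sup_TH-\varepsilon_{m+1}$. Put $A_{m+1}=\{t^*\}$ and $\alpha_{m+1}=H(t^*)$.

2° Let $j$ be the least index in $\{0,\dots,m+1\}$ with $\alpha_{m+1}+\varepsilon_{m+1}\le\alpha_j+\varepsilon_j$. If $j=0$, stop and return $x$.

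3° If $1\le j\le m$, exchange $A_{j-1}$ and $A_j$ in $(A_0,\dots,A_m)$. If $j=m+1$, append $\{t^*\}$ to the string and exchange it with the preceding block; repeat as long as $\{t^*\}$ is a block by itself and is not the first block.

4° Delete every one-point block other than the first block.

### 6.2. Effect of an iteration

The choices of $t^*$ and $j$ give

$$\sup_TH\le\alpha_j+\varepsilon_j,\qquad\qquad \alpha_j-\alpha_i>\varepsilon_i-\varepsilon_j\ge\gamma\quad(i<j).\tag{3}$$

Suppose $j\ge1$. Since $H=\alpha_i$ on $A_i$, the block $A_j$ is disjoint from all earlier blocks. So the exchanges in 3° are defined. Each of them except the last merely transposes $\{t^*\}$ with its predecessor.

Let $k<j$ be the position of the block $A_k'$ that contains $A_j$ after 3°. We call $k$ the *level* of the iteration. The blocks $A_0,\dots,A_{k-1}$ are unchanged, and $A_j\subset A'_k\subset A_k\cup A_j$. Step 4° deletes none of $A_0,\dots,A_{k-1},A_k'$, because $|A_k'|\ge2$ or $k=0$.

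Put $r=H-\alpha_k$ and $d=\alpha_j-\alpha_k$. By (2) and (3),

$$d\ge\gamma,\qquad r=0\ \text{ on }A_k,\qquad r=d\ \text{ on }A_k'\setminus A_k\ne\emptyset,\qquad r\le d+\varepsilon\ \text{ on }T.\tag{4}$$

The new string is again admissible. We need only check that $A_0'$ meets $S$ when $k=0$. If $A_0'\subset U$, then $e(x,\cdot)=r$ on $A_0'$, so $\sum_{t\in A_0'}\rho_{A_0'}(t)e(x,t)>0$ by (4). By (1) the same sum is positive at a feasible point, which is impossible.

## 7. CONVERGENCE

### 7.1. The main theorem

THEOREM: *Let $b$ and $c$ be bounded and $\alpha$ finite. From any admissible string, and for any permitted choices of the points $t^*$, the algorithm of § 6 stops after finitely many iterations. The point $x\in W$ that it returns satisfies*

$$f(x)\le\alpha_0+\varepsilon\le\alpha+\varepsilon,\qquad g(x)\le\varepsilon,$$

*where $\alpha_0$ belongs to the last string. In particular, $x$ is an ε-solution of* (P).

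*Proof:* When $j=0$, the inequalities follow from (3) and § 5.2. Suppose that the algorithm never stops.

*First part: an increasing sequence.* Levels are at most $n-l$. Let $k$ be the lowest level that occurs infinitely often, and discard finitely many iterations so that no lower level occurs. Then $A_0,\dots,A_{k-1}$ are fixed. So are $\mathscr V=V_{k-1}$, the variety $W_{k-1}$ and, if $k\ge1$, the number $\alpha_0$.

Number the remaining iterations of level $k$ by $\nu=0,1,\dots$. Write $B^\nu,\beta^\nu,x^\nu,r^\nu,d^\nu$ for their $A_k,\alpha_k,x,r,d$. Iterations of higher level do not change the $k$-th block, so (4) holds with $A_k=B^\nu$ and $A_k'=B^{\nu+1}$.

Put $\sigma=1-\delta$ if $k=0$, and $\sigma=1$ if $k\ge1$. In both cases the definition of $r$ gives

$$r^\nu(t)-r^\mu(t)=\langle x^\nu-x^\mu,b(t)\rangle+(\beta^\mu-\beta^\nu)\sigma(t),\qquad x^\nu-x^\mu\in\mathscr V^\perp.\tag{5}$$

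Denote by $[\varphi]_\mu=\sum_{t\in B^\mu}\rho_{B^\mu}(t)\varphi(t)$ the mean of a function $\varphi$ over $B^\mu$, and put $s^\mu=[\sigma]_\mu\in(0,1]$. Since $[r^\mu]_\mu=0$ and $[b]_\mu\in\mathscr V$, (5) yields

$$[r^\nu]_\mu=s^\mu(\beta^\mu-\beta^\nu).\tag{6}$$

For $\mu=\nu+1$ the left side is positive by (4), so $\beta^\nu$ is strictly increasing. It is also bounded. If $k=0$, then $\beta^\mu\le\alpha$. If $k\ge1$, then $s^\mu=1$ and $\beta^\mu-\beta^0=[r^0]_\mu\le d^0+\varepsilon$. Let $\beta$ be its limit and $\theta^\nu=\beta-\beta^\nu$. Then $\theta^\nu>0$ and $\theta^\nu\to0$.

*Second part: application of § 3.* Let $\pi$ be the orthogonal projection on $\mathscr V^\perp$. In $E\times\mathbf R$ define

$$a(t)=\big(\pi b(t),\ r^0(t)-\theta^0\sigma(t)\big),\qquad X^\nu=a(B^\nu),\qquad u^\nu=\frac1{d^\nu}\,(x^\nu-x^0,\ 1).$$

The mapping $a$ is bounded, and $|X^\nu|\le n+1$. From (5) and (6) respectively,

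$$\langle u^\nu,a(t)\rangle=\frac{r^\nu(t)-\theta^\nu\sigma(t)}{d^\nu},\tag{7}$$

$$[a]_\mu=(0,\,-s^\mu\theta^\mu).\tag{8}$$

We check the three hypotheses of the lemma.

(a) If a convex combination of the $a(t)$, $t\in B^\mu$, has first component zero, its coefficients form a relation modulo $\mathscr V$. By § 2 they are the weights of $B^\mu$. The combination is then the point (8), which is not zero.

(b) This follows from (4) and (7), with $\eta^\nu=\theta^\nu/\gamma$.

(c) Fix $\mu$. By (4) and (7), the numbers $\langle u^\nu,a(t)\rangle$, $t\in B^\mu$, are at most $1+\varepsilon/\gamma$. By (8), their mean is $-s^\mu\theta^\mu/d^\nu\ge-\theta^\mu/\gamma$. The weights in this mean are positive and independent of $\nu$, so each of these numbers is also bounded below as $\nu$ varies.

By the lemma, the sets $\operatorname{co}X^\mu$ stay at a fixed positive distance from the origin. But they contain the points (8), which tend to the origin. This contradiction proves the theorem. ∎

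### 7.2. The algorithm as published

The algorithm of [4, § 6.1] starts with $|A_0|\ge2$ and performs the iteration of § 6.1 above, with one additional rule. It also stops, and returns $x$, when $\{t^*\}$ becomes the first block in step 3°. Call this the *exceptional exit*.

COROLLARY: *Under the assumptions of the theorem, the published algorithm stops after finitely many iterations at a point $x\in W$ with $f(x)\le\alpha+\varepsilon$. Unless it takes the exceptional exit, all the conclusions of the theorem hold. That exit requires $b(t)\in V$ for some $t\in S$. In particular, $x$ is an ε-solution if there is no such $t$, or if $U=\emptyset$.*

*Proof:* A run of the published algorithm is an initial part of a run of the algorithm of § 6, so it is finite. The two runs coincide unless the exceptional exit is taken.

At that exit $\{t^*\}$ is a m.c.s. of $V$, so $b(t^*)\in V$, and $t^*\in S$ by § 6.2. Thus $e(\cdot,t^*)$ is a minorant of $f$ with the constant value $\alpha_{m+1}$ on $W$. Hence $\alpha_{m+1}\le\alpha$, and $f(x)\le\sup_TH\le\alpha+\varepsilon$. ∎

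It is asserted in [4] that the exceptional exit also gives $g(x)\le\varepsilon$. However, the inequality $\sup_TH\le\alpha+\varepsilon$ yields only $g(x)\le\alpha-\alpha_0+\varepsilon$, and the assertion can fail. Take $E=\mathbf R$, $L=\emptyset$, $\varepsilon<1$, and

$$f(x)=\max(x,\,-x,\,2),\qquad g(x)=1-x.$$

Both (H1) and (H2) hold. Start from the single block formed by the indices of $x$ and $-x$. Then $x=0$ and $\alpha_0=0$, the point $t^*$ must be the index of the constant 2, and $j=1$. Since $b(t^*)=0$, the exchange makes $\{t^*\}$ the first block. The published algorithm returns $x=0$, although $g(0)=1>\varepsilon$.

The algorithm of § 6 continues from the string $(\{t^*\},A_0)$. After one more exchange it returns the exact solution $x=3/2$.
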